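# Approximate output behavior equivalence from noisy data: identifying persistently excited fault systems with arbitrary transmission zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recover the matrices through which unknown additive faults enter an observable linear system, given its nominal model and noisy data. Subspace methods for this task rely on a singular value gap that closes near systems with transmission zeros. We show that no such gap is needed. Suppose that a bound on the data error is known and that the fault is persistently exciting of order $8n_x\ell$, where $n_x$ is the system order. Then a randomized polynomial-time algorithm returns, with high probability, a model with at most the true number of faults that reproduces the true output behavior on windows of length $\ell$. Its error is the noise-to-excitation ratio times a polynomial in $\ell$ and the dimensions. The bound does not depend on the system matrices, and it is optimal up to that polynomial when outputs outnumber faults and $\ell\ge2n_x$. We derive convergence rates for white Gaussian noise of known variance. Finally, with no excitation assumption, we give a rank formula for the least number of faults that explains a record up to arbitrarily small error.

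## I. INTRODUCTION

A plant that develops a fault must often be diagnosed from data recorded during operation. Neither the fault signal nor the place where it enters is known, and the measurements are noisy. A standard model for this situation is

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+Fv(k),\\
y(k)&=Cx(k)+Du(k)+Gv(k)+w(k),
\end{aligned}\tag{1}
$$

where the input $u$ and output $y$ are measured, while the state $x$, fault $v$ and noise $w$ are not. The matrices $F,G$ and the dimension of $v$ are unknown.

Simultaneous identification and input reconstruction was studied in [2] under an input observability condition. Gleizer [1] removed that condition. He showed that $(A,B,C,D)$ can be estimated consistently from faulty data, and that a noise-free residual generated by a sufficiently exciting fault determines $(F,G)$ up to *output behavior equivalence*. In his experiments with noise, recovery is nearly exact without transmission zeros, but sometimes has large errors when zeros are present. Robustness is left there as an open problem.

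The same difficulty is familiar in blind channel identification. The classical methods [3]–[5] assume channels without common zeros. Their perturbation bounds involve the smallest nonzero singular value of a Toeplitz matrix, which tends to zero as the channels approach a common zero. Nonasymptotic guarantees are obtained in [6] by placing the channels in random subspaces. Nuclear norm relaxations have been proposed for inputs in a known subspace [7], [8], and the relaxation tested in [1] overestimates the number of faults even without noise. We know of no earlier polynomial-time method whose error is proportional to the noise uniformly over all fault matrices.

Such uniformity cannot hold for $(F,G)$ themselves, which are not identifiable when zeros are present. We show that it does hold for the output behavior on finite windows. For an observable pair $(A,C)$, our contributions are as follows.

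(i) Under persistent excitation and a known error bound, we compute fault matrices with no more columns than the true ones, whose behavioral error is linear in the noise (Theorem 1). The constant depends only on the dimensions and the window length. The system may be unstable, and it may have exact or approximate zeros anywhere, including on the unit circle and at infinity.

(ii) If, in addition, the noise is white and Gaussian with known variance, the error from $N$ data columns is $O(N^{-1/4})$ uniformly over all fault matrices, and this exponent is optimal. The rate is $O(N^{-1/2})$ when the residual has bounded power and the fault system admits an approximate, possibly noncausal, inverse (Theorem 2).

(iii) Without excitation, we determine the least number of faults that explains a finite record up to arbitrarily small error (Theorem 3).

The algorithm borrows inverse covariance weighting from minimum variance channel estimation [9], and Gaussian sampling from the randomized range finder [10]. Its analysis shows that a single constant random matrix finds the range at most frequencies simultaneously. We then return to the time domain with the uncertainty principle of Donoho and Stark [11]. Result (iii) uses the deformation theory of ideals of binary forms, developed by Iarrobino [12], [13]; see also [14].

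## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Mathematical notation

We write $\mathcal R(\cdot)$ for the column space, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $e_i$ for the coordinate vectors. Integrals are over the unit circle, with total measure one. We disregard the finitely many points at which a rational matrix has a pole or falls below its normal rank. We set $a_k(z)=(1,z,\dots,z^{k-1})^{\sf T}$, so that $\int a_ka_k^*=I$.

### B. System model and problem statement

In (1), let $x,y,v$ have dimensions $n_x\ge1$, $n_y$, $n_v$. Set

$$
d=n_x+n_y,\qquad \Theta=\begin{bmatrix}F\\G\end{bmatrix},\qquad \Psi(z)=\begin{bmatrix}C(zI-A)^{-1}&I\end{bmatrix}.
$$

The transfer matrix from fault to output is $\Psi(z)\Theta$. As in [1, Sec. IV], the nominal model is given; errors in it are treated in Remark 2. Subtracting the response to $u$ leaves a residual $r$, which obeys (1) with $u=0$.

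Let $O_k$ be the observability matrix with $k$ block rows. Let $T_k(\Theta)$ be the lower block triangular Toeplitz matrix with first block column $(G,CF,\dots,CA^{k-2}F)$. The output behavior on $k$ samples is

$$
\mathcal B_k(\Theta)=\mathcal R\big(\begin{bmatrix}O_k&T_k(\Theta)\end{bmatrix}\big).
$$

Denote by $\Pi_k(\Theta)$ the orthogonal projector onto $\mathcal B_k(\Theta)^\perp$, and by $\Pi_k$ the one onto $\mathcal R(O_k)^\perp$.

**Definition 1 (Behavioral misfit).** For fault matrices $\Theta,\Theta'$ with any numbers of columns,

$$
\rho_k(\Theta\mid\Theta')=k^{-1/2}\,\|\Pi_k(\Theta')\,T_k(\Theta)\|_{\rm F}.
$$

This is the root mean square error per sample with which $\Theta'$ can reproduce the response of $\Theta$ to a unit white fault. It vanishes exactly when $\mathcal B_k(\Theta)\subseteq\mathcal B_k(\Theta')$. If it vanishes in both directions for some $k>n_x$, the systems are output behaviorally equivalent [1, Thm. 1].

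The Hankel matrices $R_s,V_s,W_s$ of $r,v,w$ with $s$ block rows satisfy a data equation of the form

$$
R=O_sX+T_s(\Theta)V+E. \tag{2}
$$

Our algorithm uses only (2), and does not need the Hankel structure.

**Assumption 1.** The pair $(A,C)$ is observable, $\Theta\ne0$, and $s\ge8n_x\ell$ for a chosen window length $\ell\ge1$.

**Assumption 2.** Equation (2) holds with $\|E\|\le\varepsilon$ and $VV^{\sf T}\succeq\lambda^2I$, where $\varepsilon>0$ is known and $\lambda>0$ need not be known.

**Problem statement.** From $A,C,R,\varepsilon$, compute in polynomial time a matrix $\hat\Theta$ with at most $n_v$ columns such that $\rho_\ell(\Theta\mid\hat\Theta)$ is of order $\varepsilon/\lambda$, uniformly in the system matrices.

A truncated singular value decomposition gives a subspace with this accuracy, but that subspace is generally not the behavior of any fault system. A global fit of (2) gives a fault system, but requires nonconvex optimization.

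## III. FAULT SYSTEM IDENTIFICATION FROM NOISY DATA

Assumptions 1 and 2 hold throughout this section, and $m$ denotes the normal rank of $\Psi\Theta$. Thus $1\le m\le\min(n_v,n_y)$.

### A. An ellipsoid of fault directions

The method of [1] computes a subspace of admissible fault directions, whose dimension jumps when a zero appears. We replace it with an ellipsoid. Define $M$ and the symmetric $d\times d$ matrix $Q$ by

$$
M=\Pi_s\big(\Pi_sRR^{\sf T}\Pi_s+\varepsilon^2I\big)^{-1}\Pi_s,\qquad
\theta^{\sf T}Q\theta=\tfrac1s\operatorname{tr}\big(T_s(\theta)^{\sf T}MT_s(\theta)\big) \tag{3}
$$

for $\theta\in\mathbb R^d$. The ellipsoid of $Q$ contains the true directions, and all its directions nearly belong to the true behavior.

**Lemma 1.** The matrix $Q$ is positive definite, and

(i) $\Theta^{\sf T}Q\Theta\preceq2\lambda^{-2}I$;

(ii) $\rho_s(\Theta'\mid\Theta)^2\le2\varepsilon^2\operatorname{tr}(\Theta'^{\sf T}Q\Theta')$ for every real $\Theta'$ with $d$ rows.

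*Proof.* If $\theta^{\sf T}Q\theta=0$, every column of $T_s(\theta)$ is a free response. Column $n_x+1$ starts with $n_x$ zero samples, so it vanishes by observability. It contains at least $n_x+1$ Markov parameters of $\theta$. Observability then gives $\theta=0$.

The least-norm formula gives, for every vector $y$,

$$
y^{\sf T}My=\min\{\|a\|^2+\|b\|^2:\ \Pi_sy=\Pi_sRa+\varepsilon b\}. \tag{4}
$$

For $y=T_s(\Theta)\xi$, take $a=V^\dagger\xi$ and $b=-\Pi_sEa/\varepsilon$. This shows that $y^{\sf T}My\le2\|\xi\|^2/\lambda^2$. Applying the bound to the $s$ columns of $T_s(\Theta g)=T_s(\Theta)(I\otimes g)$, for $g\in\mathbb R^{n_v}$, proves (i).

For arbitrary $y$, a minimizer in (4) satisfies $\Pi_s(\Theta)y=\Pi_s(\Theta)(Ea+\varepsilon b)$. Hence $\|\Pi_s(\Theta)y\|^2\le2\varepsilon^2y^{\sf T}My$. Summing over the columns of $T_s(\Theta')$ proves (ii). ∎

Fix a real square matrix $L$ with $L^{\sf T}QL=I$. Lemma 1 gives

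$$
\Theta=L\tilde\Theta\ \text{ with }\ \|\tilde\Theta\|\le\sqrt2/\lambda,\qquad\quad \rho_s(L\mid\Theta)^2\le2d\varepsilon^2. \tag{5}
$$

Thus $L$ is an accurate model with $d$ faults. It remains to reduce their number to $m$.

### B. From windows to frequencies

An exponential input produces an exponential output plus a free response. Consequently, for every $\Theta'$ and $k$,

$$
\Pi_kT_k(\Theta')\,(a_k(z)\otimes I)=\Pi_k\,\big(a_k(z)\otimes\Psi(z)\Theta'\big). \tag{6}
$$

Let $H(z)=\Psi(z)L$, and let $J(z)$ be the orthogonal projector onto $\mathcal R(\Psi(z)\Theta)^\perp$. The next lemma shows that $H$ is close to rank $m$ on most of the circle. A dimension count takes the place of a singular value gap.

**Lemma 2.** There is a set $\mathcal G_0$ of measure at least $1-2n_x/s$ such that

$$
\int_{\mathcal G_0}\|JH\|_{\rm F}^2\le4d\varepsilon^2 .
$$

*Proof.* Define

$$
P(z)=\tfrac1s\,(a_s(z)\otimes I)^*\,\Pi_s(\Theta)\,(a_s(z)\otimes I).
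$$

Then $0\preceq P\preceq I$, and $P\Psi\Theta=0$ by (6). Therefore $P=JPJ\preceq J$.

By the Smith–McMillan form at infinity, $\Psi\Theta$ is a product of two proper matrices with inner dimension $m$. Its Toeplitz matrix factors accordingly, so $\dim\mathcal B_s(\Theta)\le n_x+ms$. Since $\operatorname{tr}J=n_y-m$,

$$
\int\operatorname{tr}(J-P)=n_y-m-\tfrac1s\operatorname{tr}\Pi_s(\Theta)\le\frac{n_x}{s}.
$$

Let $\mathcal G_0$ be the set where $\operatorname{tr}(J-P)\le1/2$. Markov's inequality gives the bound on its measure. On $\mathcal G_0$ we have $J\preceq2P$, so (6) and (5) yield

$$
\int_{\mathcal G_0}\|JH\|_{\rm F}^2\le2\int\operatorname{tr}(H^*PH)=2\rho_s(L\mid\Theta)^2\le4d\varepsilon^2.\qquad∎
$$

### C. Randomized reduction of the fault dimension

We judge a candidate $\hat\Theta$ by the value of a ridge regression, which can be computed from the data:

$$
\delta(\hat\Theta)^2=\frac1\ell\min_Z\Big\{\big\|\Pi_\ell\big(T_\ell(L)-T_\ell(\hat\Theta)Z\big)\big\|_{\rm F}^2+\varepsilon^2\|Z\|_{\rm F}^2\Big\}. \tag{7}
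$$

Set $c_k=240\,d\,\ell\,k^{3/2}$.

**Lemma 3.** Let $\Omega\in\mathbb R^{d\times m}$ have independent standard Gaussian entries. With probability at least $1/2$, both $\|\Omega\|\le4\sqrt d$ and $\delta(L\Omega)\le c_m\varepsilon$.

*Proof.* We first work at one frequency. The matrix $H_1=(I-J)H$ has rank $m$, because $I-J$ has rank $m$ and $H_1\tilde\Theta=\Psi\Theta$. Let the rows of $S(z)\in\mathbb C^{m\times d}$ be an orthonormal basis of its row space. Define

$$
K(z)=(S(z)\Omega)^{-1}S(z),
$$

which does not depend on the choice of basis. Since $H_1=H_1S^*S$, we have $H_1\Omega K=H_1$, and so

$$
H-H\Omega K=JH\,(I-\Omega K). \tag{8}
$$

Let $t_j$ be the distance from column $j$ of $S\Omega$ to the span of the other columns. Then $\|K\|_{\rm F}^2=\sum_jt_j^{-2}$. Conditionally on the other columns, $t_j\ge|g^*\Omega e_j|$ for a fixed unit vector $g\in\mathbb C^d$. The real or the imaginary part of $g$ has norm at least $1/\sqrt2$, so $\Pr(t_j<t)\le2t/\sqrt\pi$. In particular, $S\Omega$ is almost surely invertible. With $\kappa=20\ell m^{3/2}$, a union bound gives

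$$
\Pr\big(\|K(z)\|_{\rm F}>\kappa\big)\le\frac{2m^{3/2}}{\sqrt\pi\,\kappa}\le\frac1{16\ell}.
$$

Next we consider all frequencies. By Fubini's theorem and Markov's inequality, with probability at least $3/4$ the bound $\|K\|_{\rm F}\le\kappa$ fails on a set of measure at most $1/(4\ell)$. The standard Gaussian norm bound (see [10, Sec. 10]) gives $\|\Omega\|\le\sqrt d+\sqrt m+2\le4\sqrt d$ with probability at least $1-e^{-2}>3/4$. Suppose that both events occur.

Let $\mathcal G$ be the part of $\mathcal G_0$ on which $\|K\|_{\rm F}\le\kappa$. As $s\ge8n_x\ell$, its complement has measure at most $1/(2\ell)$. Since $\|a_\ell\|^2=\ell$,

$$
\Gamma:=\int_{\mathcal G}a_\ell a_\ell^*\succeq\tfrac12I.
$$

Finally, we return to the time domain. Put $\phi=\Gamma^{-1}a_\ell$, and for a matrix function $Y$ define

$$
\mathcal S(Y)=\int_{\mathcal G}(a_\ell\phi^*)\otimes Y.
$$

Then $\mathcal S(I)=I$. Moreover, $\int_{\mathcal G}\phi\phi^*=\Gamma^{-1}\preceq2I$, so $\|\int_{\mathcal G}f\phi^*\|^2\le2\int_{\mathcal G}|f|^2$ for every scalar function $f$. Applying this to the entries of $a_\ell\otimes Y$ gives

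$$
\|\mathcal S(Y)\|_{\rm F}^2\le2\ell\int_{\mathcal G}\|Y\|_{\rm F}^2. \tag{9}
$$

Choose $Z=\mathcal S(K)$. Writing $T_\ell(L)=T_\ell(L)\mathcal S(I)$ and using (6) and (8) under the integral,

$$
\Pi_\ell\big(T_\ell(L)-T_\ell(L\Omega)Z\big)=\Pi_\ell\,\mathcal S\big(JH(I-\Omega K)\big).
$$

Replacing $Z$ by its real part does not increase either term in (7). Hence (9) and Lemma 2 give

$$
\delta(L\Omega)^2\le8d\varepsilon^2(1+4\sqrt d\,\kappa)^2+2\varepsilon^2\kappa^2\le144\,d^2\kappa^2\varepsilon^2=c_m^2\varepsilon^2.\qquad∎
$$

**Algorithm 1.** The inputs are $A,C,R,\varepsilon,\ell$ and a number $q$ of trials.

1. Compute $Q$ from (3), and $L$ with $L^{\sf T}QL=I$.
2. For $k=1,\dots,n_y$ in turn, draw $q$ independent standard Gaussian matrices $\Omega\in\mathbb R^{d\times k}$.
3. Return $\hat\Theta=L\Omega$ for the first draw with $\|\Omega\|\le4\sqrt d$ and $\delta(L\Omega)\le c_k\varepsilon$. Report failure if there is none.

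The algorithm consists of matrix factorizations and least-squares problems. Its number of arithmetic operations is polynomial in $q$ and the size of $R$. We can now state the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $m\le n_v$ be the normal rank of $\Psi\Theta$, and let $c=240(n_x+n_y)\ell m^{3/2}$. With probability at least $1-2^{-q}$, Algorithm 1 returns a matrix $\hat\Theta$ with at most $m$ columns and the following properties.

(i) The estimated system reproduces the true behavior:
$$
\rho_\ell(\Theta\mid\hat\Theta)\le\sqrt2\,c\,\varepsilon/\lambda .
$$

(ii) It does so with fault signals of controlled size: some $Z$ with $\|Z\|_{\rm F}\le\sqrt{2\ell}\,c$ satisfies
$$
\big\|\Pi_\ell\big(T_\ell(\Theta)-T_\ell(\hat\Theta/\lambda)Z\big)\big\|_{\rm F}\le\sqrt{2\ell}\,c\,\varepsilon/\lambda .
$$

(iii) Conversely, $\rho_s(\hat\Theta/\lambda\mid\Theta)\le c\,\varepsilon/\lambda$.

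*Proof.* By Lemma 3, the algorithm stops at some $k\le m$ with probability at least $1-2^{-q}$. In that case $\delta(\hat\Theta)\le c\varepsilon$.

Let $Z_0$ minimize (7). By (5), $T_\ell(\Theta)=T_\ell(L)(I\otimes\tilde\Theta)$ with $\|\tilde\Theta\|\le\sqrt2/\lambda$. Therefore $Z=\lambda Z_0(I\otimes\tilde\Theta)$ satisfies (ii). Multiplying the matrix in (ii) by $\Pi_\ell(\hat\Theta)$ gives (i). Finally, Lemma 1(ii) gives

$$
\rho_s(\hat\Theta\mid\Theta)^2\le2\varepsilon^2\|\Omega\|_{\rm F}^2\le32\,dm\,\varepsilon^2\le c^2\varepsilon^2,
$$

which proves (iii). ∎

**Remark 1 (Number of faults).** Faults that are comparable to the noise may be omitted. By (ii), the returned matrix has exactly $m$ columns whenever the $((m-1)\ell+1)$-th singular value of $\Pi_\ell T_\ell(\Theta)$ exceeds $\sqrt{2\ell}\,c\,\varepsilon/\lambda$. The smaller singular values play no role.

**Remark 2 (Estimated nominal model).** Suppose that the residual is formed from estimates of $(A,B,C,D)$ with $(\hat A,\hat C)$ observable. Then (2) holds for the estimated pair with

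$$
E=W_s+(O_s-\hat O_s)X+(T^u_s-\hat T^u_s)U_s+\big(T_s(\Theta)-\hat T_s(\Theta)\big)V_s,
$$

where $T_s^u$ and $U_s$ are the Toeplitz and Hankel matrices of the known input. Given a bound on this $E$, Theorem 1 applies to $(\hat A,F,\hat C,G)$. Errors in the nominal model therefore also enter linearly.

**Remark 3 (Abrupt faults).** Assumption 2 covers a scalar unit step, provided that at least $s$ samples are recorded on each side of its onset. Indeed, $V_s$ then contains a triangular matrix of ones, whose inverse has norm at most $2$. One can take $\lambda=1/2$.

### D. Optimality

Suppose that $n_y>n_v$ and $\ell\ge2n_x$. For $0<\eta\le\gamma$, let $\Theta_0,\Theta_1$ have $F=0$ and

$$
G_0=\gamma\begin{bmatrix}e_1&\cdots&e_{n_v}\end{bmatrix},\qquad G_1=\eta\begin{bmatrix}e_{n_v+1}&0&\cdots&0\end{bmatrix}.
$$

Put $\Theta_\pm=\Theta_0\pm\Theta_1$.

**Proposition 1.** Every $\hat\Theta$ with at most $n_v$ columns satisfies

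$$
\max_\pm\rho_\ell(\Theta_\pm\mid\hat\Theta)\ge\eta/\sqrt2 . \tag{10}
$$

Consequently, no estimator with at most $n_v$ columns can guarantee a misfit below $\varepsilon/(\sqrt2\lambda)$ under Assumptions 1 and 2.

*Proof.* The nonzero columns of $T_\ell(\Theta_0)$ and $T_\ell(\Theta_1)$ are $(n_v+1)\ell$ orthogonal vectors of norm at least $\eta$. Also, $\dim\mathcal B_\ell(\hat\Theta)\le n_x+n_v\ell$. The parallelogram law gives

$$
\sum_\pm\rho_\ell(\Theta_\pm\mid\hat\Theta)^2=2\sum_{i=0}^1\rho_\ell(\Theta_i\mid\hat\Theta)^2\ge\frac{2\eta^2(\ell-n_x)}{\ell}\ge\eta^2 .
$$

Now take $\eta=\varepsilon/\lambda$ and a fault made of well-separated impulses, so that $V_sV_s^{\sf T}=\lambda^2I$. The data $R=T_s(\Theta_0)V_s$ satisfy Assumption 2 for both $\Theta_+$ and $\Theta_-$. ∎

## IV. CONSISTENCY UNDER WHITE NOISE

For raw Hankel data with $N$ columns, both $\varepsilon$ and $\lambda$ typically grow like $\sqrt N$. To obtain consistency, we apply Theorem 1 to sample covariances.

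**Assumption 3.** The noise samples are independent $\mathcal N(0,\sigma^2I)$ vectors, with $\sigma>0$ known. The fault and the initial state are deterministic, and $V_sV_s^{\sf T}\succeq\lambda_0^2NI$ with $\lambda_0>0$.

Let $R_+$ be the Hankel matrix obtained by extending $R_s$ by $h$ block rows above and below. A bar denotes the noise-free part of a matrix.

**Theorem 2.** Let Assumptions 1 and 3 hold, let $0<\alpha<1$, and let $c$ be as in Theorem 1. In each case below, with probability at least $1-\alpha-2^{-q}$, Algorithm 1 returns at most $n_v$ columns and the stated bound holds.

(i) Suppose that $N\ge(n_vs)^2$, and put $\Delta=3n_ys\sigma^2\sqrt N/\alpha$. In (3), use $R_sR_s^{\sf T}+(\Delta-N\sigma^2)I$ in place of $RR^{\sf T}$, and take $\varepsilon^2=2\Delta$. Then

$$
\rho_\ell(\Theta\mid\hat\Theta)\le c\,\sqrt{\frac{12n_ys}{\alpha}}\;\frac{\sigma}{\lambda_0N^{1/4}} .
$$

(ii) Suppose that every row of $\bar R_+$ has mean square at most $b^2$, with $b$ known. Suppose also that some matrix $\Xi$, not necessarily known, satisfies $\|\Xi\|\le\beta$ and $\|\Xi\bar R_+-V_s\|\le\lambda_0\sqrt N/2$. Use

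$$
R=R_sR_+^{\sf T}-N\sigma^2\begin{bmatrix}0&I&0\end{bmatrix},\qquad\varepsilon=2n_y(s+2h)\,\sigma(b+\sigma)\sqrt{N/\alpha}.
$$

Then

$$
\rho_\ell(\Theta\mid\hat\Theta)\le\frac{6c\,\beta\,n_y(s+2h)\,\sigma(b+\sigma)}{\lambda_0^2\sqrt{\alpha N}} .
$$

*Proof.* The inner product of two rows of a noise Hankel matrix is a sum of $N$ uncorrelated terms, so its variance is at most $2N\sigma^4$.

(i) Let $P_V$ be the orthogonal projector onto the row space of $V_s$. Each row of $W_s$ has independent entries, so $\mathbb E\|W_sP_V\|_{\rm F}^2=\sigma^2(n_ys)(n_vs)$. By Markov's inequality, with probability at least $1-\alpha$,

$$
\|W_sW_s^{\sf T}-N\sigma^2I\|_{\rm F}+\|W_sP_V\|_{\rm F}^2\le\Delta .
$$

On this event, $\Sigma=W_s(I-P_V)W_s^{\sf T}+(\Delta-N\sigma^2)I$ is positive semidefinite. The matrix $R=[R_sP_V\ \ \Sigma^{1/2}]$ satisfies (2) with $V=[V_s\ \ 0]$ and $E=[W_sP_V\ \ \Sigma^{1/2}]$. Moreover,

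$$
EE^{\sf T}=W_sW_s^{\sf T}+(\Delta-N\sigma^2)I\preceq2\Delta I .
$$

Since $\Pi_sR_s(I-P_V)=\Pi_sW_s(I-P_V)$, the matrix $\Pi_sRR^{\sf T}\Pi_s$ is the one used by the algorithm. Apply Theorem 1 with $\lambda=\lambda_0\sqrt N$.

(ii) Equation (2) holds with $V=V_s\bar R_+^{\sf T}$ and $E=R-\bar R_s\bar R_+^{\sf T}$. Each entry of $E$ is centered and consists of uncorrelated linear and quadratic terms in the noise. Its variance is at most $N(4\sigma^2b^2+2\sigma^4)$. Hence $\|E\|_{\rm F}\le\varepsilon$ with probability at least $1-\alpha$. For every unit vector $\xi$,

$$
\beta\|V^{\sf T}\xi\|\ge\xi^{\sf T}\Xi\bar R_+V_s^{\sf T}\xi\ge\|V_s^{\sf T}\xi\|\big(\|V_s^{\sf T}\xi\|-\lambda_0\sqrt N/2\big)\ge\lambda_0^2N/2 .
$$

Apply Theorem 1 with $\lambda=\lambda_0^2N/(2\beta)$. ∎

**Remark 4 (The approximate inverse).** Suppose that $A$ is Schur, $v$ is bounded, and $\Psi\Theta$ has full column rank on the unit circle. Its pseudoinverse on the circle has absolutely summable Fourier coefficients. Truncating them gives $\Xi$ for a fixed, sufficiently large $h$ and all large $N$. Thus (ii) allows non-minimum-phase zeros, zeros at infinity, and near cancellations away from the circle.

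**Proposition 2.** Let $n_y\ge2$ and $\ell\ge2n_x$, and fix $s$. For all large record lengths $T=N+s-1$ and every estimator returning one column, there are $\Theta$ and a scalar fault satisfying Assumption 3 with $\lambda_0^2=1/2$ such that

$$
\Pr\big(\rho_\ell(\Theta\mid\hat\Theta)\ge\tfrac13\sigma T^{-1/4}\big)\ge\tfrac13 .
$$

*Proof.* Use $\Theta_\pm$ with $n_v=1$, $\gamma=\eta=\sigma T^{-1/4}/2$, zero initial state, and a standard white Gaussian fault. The samples are independent with covariance $\sigma^2I+G_\pm G_\pm^{\sf T}$, where $G_\pm=G_0\pm G_1$. The Kullback–Leibler divergence between the two laws of the record is

$$
\frac{2T\gamma^2\eta^2}{\sigma^2(\sigma^2+\gamma^2+\eta^2)}\le\frac18 .
$$

By Pinsker's inequality, their total variation distance is at most $1/4$. By (10), under one of them the misfit is at least $\eta/\sqrt2$ with probability at least $3/8$. The excitation condition holds with probability tending to one. Conditioning on the fault therefore yields a deterministic fault with the claimed property. ∎

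## V. FAULT DIMENSION WITHOUT EXCITATION

The rank difference used in [1] to count faults requires excitation, and it can vanish for constant or sinusoidal faults. We now count the faults in an arbitrary record.

**Definition 2.** The *limiting fault dimension* $m_*(r)$ of a record $r$ of length $T$ is the least $m\ge0$ such that $r$ lies in the closure of $\bigcup_{\Theta\in\mathbb R^{d\times m}}\mathcal B_T(\Theta)$.

**Theorem 3.** Let $(A,C)$ be observable. For any record $r$ of length $T$, let $R_s$ be its Hankel matrix with $s$ block rows and $T-s+1$ columns. Then

$$
m_*(r)=\max_{1\le s\le T}\left\lceil\frac{\operatorname{rank}(\Pi_sR_s)}{s}\right\rceil .
$$

*Proof.* A record generated by $m$ faults has $\Pi_sR_s=\Pi_sT_s(\Theta)V_s$. Hence

$$
\operatorname{rank}(\Pi_sR_s)\le ms,\qquad1\le s\le T, \tag{11}
$$

and these inequalities persist in the limit. Conversely, assume (11). If $m=0$, taking $s=T$ shows that $r$ is a free response. Let $m\ge1$.

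Take a left coprime factorization of $C(zI-A)^{-1}$ with row-reduced denominator $\mathsf D(z)$ [15, Ch. 6]. Its row degrees $\nu_i\ge0$ sum to $n_x$. The map $\theta\mapsto\mathsf D\Psi\theta$ takes values in the polynomial vectors whose $i$-th entry has degree at most $\nu_i$. It is injective by observability, and thus bijective by dimension.

Let $\mathcal D_s$ apply each row of $\mathsf D$ as a difference operator to a record of length $s$, wherever the row fits. The leading row coefficients are independent, so these equations can be solved one sample at a time. Therefore $\mathcal D_s$ is onto, and each element of its kernel extends to an infinite solution. The infinite solutions form a space of dimension $n_x$ and so are exactly the free responses. Hence $\ker\mathcal D_s=\mathcal R(O_s)$.

Write $\mathcal D_Tr=(f_1,\dots,f_{n_y})$, where $f_i$ has length $\max(T-\nu_i,0)$. The rows of $\mathcal D_sR_s$ are the windows, that is, the contiguous segments, of length $T-s+1$ of the $f_i$. By (11), they span a space of dimension at most $ms$.

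Lemma 4 in the Appendix gives sequences $f_i'$ arbitrarily close to $f_i$, and a signal $v$ with $m$ components and length $T$, such that each $f'_i$ is a linear combination of windows of the components of $v$. The coefficients form a polynomial matrix with row degrees at most $\nu_i$, which equals $\mathsf D\Psi\Theta$ for some $\Theta\in\mathbb R^{d\times m}$. Thus $f'=\mathcal D_TT_T(\Theta)v$. The record $r'=r+\mathcal D_T^\dagger(f'-f)$ then belongs to $\mathcal B_T(\Theta)$ and is arbitrarily close to $r$. ∎

## VI. EXAMPLES

**A vanishing gap.** Let $A=0$, $C=I_3$, $F=[te_3\ \ 0]$ and $G=[e_1\ \ \gamma e_2]$, with $0\le t<\gamma<1$. Here $\Pi_s$ deletes the first sample. For $t>0$, the smallest nonzero singular value of $\Pi_sT_s(\Theta)$ is $t$. The usual perturbation bound for its column space, of order $\varepsilon/(\lambda t)$, diverges as $t\to0$. The bound of Theorem 1 does not change.

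The case $t=0$ shows the purpose of the random step. If $E=0$ and $VV^{\sf T}=\lambda^2I$, then

$$
Q=(1-\tfrac1s)\operatorname{diag}(\Lambda^{-2},\Lambda^{-2}),\qquad\Lambda^2=\operatorname{diag}(\lambda^2+\varepsilon^2,\ \gamma^2\lambda^2+\varepsilon^2,\ \varepsilon^2).
$$

The eigenvectors for the two smallest eigenvalues give the transfer matrices $e_1$ and $z^{-1}e_1$. They describe the first fault twice and miss the second. A Gaussian draw with two columns gives a multiple of $\Lambda(z^{-1}\Omega_1+\Omega_2)$, where $\Omega_1,\Omega_2$ are the two halves of $\Omega$. Almost surely, its range tends to $\mathcal R([e_1\ e_2])$ as $\varepsilon\to0$, at all but finitely many frequencies.

**A record without excitation.** Let $n_x=1$, $A=0$, $C=(0,1)^{\sf T}$ and $r(k)=(1,k)^{\sf T}$, with $T\ge3$. Then $\operatorname{rank}R_s=2$ for all $s<T$, so the rank difference is zero. Theorem 3 gives $m_*(r)=1$. Indeed, the choice

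$$
v(k)=1+\tau k(k+1)/2,\qquad F=x(0)=-1/\tau,\qquad G=(1,1/\tau)^{\sf T}
$$

generates $(v(k),k)^{\sf T}$, which tends to $r$ as $\tau\to0$. No single fault explains $r$ exactly, because the first output would force it to be constant. The closure in Definition 2 is therefore essential.

## VII. CONCLUSION

Transmission zeros make the fault matrices ambiguous, but they do not prevent robust and efficient identification of the fault behavior on finite windows. Under persistent excitation, a weighted quadratic form followed by Gaussian sampling attains the optimal dependence on the noise, with a constant that involves only the dimensions and the window length. Without excitation, the limiting number of faults is still determined by Hankel ranks.

We have not optimized the constants or tested the method numerically. It remains open whether excitation of order proportional to $n_x+\ell$ suffices for a polynomial constant, and whether a comparable bound holds on an infinite horizon. Theorem 3 concerns vanishing error only, and we do not provide a quantitative version of it.

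## APPENDIX

Let $\mathsf S=\mathbb R[x,y]$, with $\mathsf S_k$ its forms of degree $k$. We use the Hilbert–Burch theorem [16, Thm. 20.15] in the following form. A proper graded ideal $\mathsf J$ of finite codimension as a vector space has a minimal graded free resolution

$$
0\to\bigoplus_{j=1}^{t}\mathsf S(-b_j)\xrightarrow{\ \mathsf M\ }\bigoplus_{i=1}^{t+1}\mathsf S(-a_i)\to\mathsf J\to0,
$$

and it is generated by the maximal minors of $\mathsf M$. Conversely, if the maximal minors of a homogeneous matrix with the same degrees generate an ideal of finite codimension, that matrix resolves the ideal in the same way, though perhaps not minimally.

**Lemma 4.** Let $m\ge1$, and let $f_i$ be finitely many real sequences of length at most $T$. Suppose that their windows of length $k+1$ span a space of dimension at most $m(T-k)$, for $0\le k<T$. Then there are sequences $f'_i$ arbitrarily close to $f_i$ that are all linear combinations of windows of the same $m$ sequences of length $T$.

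*Proof.* Pair a sequence $f$ of length $k+1$ with $\mathsf S_k$ through $\langle f,x^{k-j}y^j\rangle=f(j)$. Let $\mathsf I_k$ be the annihilator of the windows of length $k+1$ of the $f_i$. These spaces form a graded ideal, and for $k\le T$,

$$
\dim\mathsf I_k\ge j_k:=\max\{0,\ k+1-m(T-k)\}.
$$

The sequence $(j_k)_{k\le T}$ is convex and vanishes for $k\le0$.

We first construct an ideal $\mathsf J\subseteq\mathsf I$ with $\dim\mathsf J_k=j_k$ for $k\le T$. Suppose that it has been chosen below degree $k$. Both $x\mathsf J_{k-1}$ and $y\mathsf J_{k-1}$ contain $xy\mathsf J_{k-2}$, so

$$
\dim(x\mathsf J_{k-1}+y\mathsf J_{k-1})\le2j_{k-1}-j_{k-2}\le j_k .
$$

Enlarge this sum within $\mathsf I_k$ to dimension $j_k$. We reach $\mathsf J_T=\mathsf S_T$, and set $\mathsf J_k=\mathsf S_k$ thereafter.

Next we perturb $\mathsf J$. In its minimal resolution, the number of $a_i$ equal to $k$ minus the number of $b_j$ equal to $k$ is

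$$
\dim\mathsf J_k-2\dim\mathsf J_{k-1}+\dim\mathsf J_{k-2}.
$$

This is nonnegative for $k\le T$ and zero for $k\ge T+2$. All $a_i$ are at most $T$, so all $b_j$ are at most $T+1$. Moreover, the columns of $\mathsf M$ with $b_j\le T$ can be matched with distinct rows having $a_i=b_j$. The matched entries have degree zero and vanish by minimality. Replace each of them by $\tau\ne0$. Call the resulting matrix $\mathsf M^\tau$, and its ideal of maximal minors $\mathsf J^\tau$.

For small $\tau$ we still have $\mathsf J^\tau_T=\mathsf S_T$. Thus $\mathsf M^\tau$ resolves $\mathsf J^\tau$, and $\dim\mathsf J^\tau_k=\dim\mathsf J_k$ for all $k$. It follows that $\mathsf J_k^\tau\to\mathsf J_k$ as $\tau\to0$.

The kernel of $\mathsf M^\tau$ at $x=y=0$ is $\operatorname{Tor}_2^{\mathsf S}(\mathsf S/\mathsf J^\tau,\mathbb R)$. By construction it lies in degree $T+1$. The Koszul complex identifies it, after a shift of two degrees, with the elements of $\mathsf S/\mathsf J^\tau$ annihilated by both $x$ and $y$. These elements therefore lie in degree $T-1$. Consequently, a form of degree $k<T$ belongs to $\mathsf J^\tau$ exactly when all its multiples of degree $T-1$ do.

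Dually, $(\mathsf J_k^\tau)^\perp$ is spanned by the windows of length $k+1$ of the sequences in $(\mathsf J^\tau_{T-1})^\perp$. The latter space has dimension $T-j_{T-1}\le m$. If $f_i$ has length $k+1$, let $f'_i$ be its orthogonal projection onto $(\mathsf J_k^\tau)^\perp$. Since $f_i\in\mathsf J_k^\perp$, we have $f_i'\to f_i$. ∎
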